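# The Statistical and Computational Cost of Robust Identifiability in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear structural equation model (LSEM) is robustly identifiable if its causal parameters can be recovered from an inaccurate covariance matrix. Earlier work gives sufficient conditions on the parameters of bow-free models, together with some unstable examples. We determine the worst-case behavior for every acyclic mixed graph and every causal effect. It is governed by one efficiently computable integer $h$, the *depth*. Suppose that the noise covariance has spectrum in $[\alpha,1]$ and that total path weights are bounded. On a fixed graph, as $\alpha\to0$, the condition number is $\Theta(\alpha^{-h/2})$. The minimax squared error from $N$ samples, with unmodelled confounding of size $\delta$, is $\Theta(\min\{1,\alpha^{-h}(1/N+\delta^2)\})$, and an efficient estimator attains it. In particular, a family of graphs is polynomially well-conditioned exactly when its depth is bounded.

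We then show that robust identifiability does not imply efficient estimation. There are bow-free, globally identifiable models on $n$ variables, with bounded degree and constant condition number, for which $O(\log n)$ samples suffice. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm estimates their weights, even from $n^{0.99}$ correct bits of every covariance. Maximum likelihood estimation on these graphs is NP-hard.

## 1. Introduction

Linear structural equation models are a standard tool for measuring causal effects from observational data when some common causes are hidden. The causal hypothesis is a mixed graph $G=(V,E,F)$ on $n\ge2$ vertices, whose directed edges $E$ form no cycle and whose bidirected edges $F$ mark possible confounding. The observed vector satisfies

$$X=\Lambda^\top X+\eta,\qquad \eta\sim\mathcal N(0,\Omega).$$

Here $\Lambda$ is supported on $E$, and $\Omega$ is positive definite with off-diagonal entries supported on $F$. We call $(\Lambda,\Omega)$ a *model on $G$*. Its covariance matrix is

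$$\Sigma=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}.$$

The graph is *bow-free* if no two vertices are joined by edges of both kinds. On such graphs the exact matrix $\Sigma$ determines $\Lambda$ for almost all parameters [2], and $\Lambda$ can be computed efficiently [7]. Data, however, give only an approximation of $\Sigma$.

Sankararaman, Louis and Goyal [11, 12] asked whether bow-free models remain identifiable under such errors. They proved that they do under a diagonal-dominance condition whose constants shrink with the degree. They asked whether this condition can be weakened, and whether misspecification of the graph can be treated together with noise. They also pointed out that likelihood methods [5] have no guarantee of finding the right parameters. We study the general question behind these problems.

> *How accurately must the covariance matrix be known to recover a given causal effect in a given graph, and can an efficient algorithm work at that accuracy?*

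**Our contributions and discussion.** Fix a vertex $v$. Delete the vertices that have no directed path to $v$, then those that have no bidirected path to $v$, and repeat. The depth $h$ of an effect is the number of rounds that the treatments survive (Definition 2). We prove three results.

1. *Upper bound (Theorem 1).* An efficient algorithm amplifies any perturbation of $\Sigma$ by $O(\alpha^{-h/2})$. It needs no bound on degrees, no diagonal dominance and no bow-freeness.

2. *Lower bound (Theorem 2).* On **every** graph, and for **every** effect, amplification by $\alpha^{-h/2}$ is unavoidable. This gives the exact minimax rate under sampling error and unmodelled confounding together. It also shows that bounded depth is necessary and sufficient for a polynomial condition number.

3. *Computational hardness (Theorem 3).* A particular model may be far better conditioned than the worst model on its graph. Efficient algorithms cannot exploit this in general, unless $\mathsf{NP}=\mathsf{RP}$. At depth $h$ they need about $\alpha^{-h}$ samples on instances where $O(\alpha^{-2}\log n)$ samples suffice statistically. At large depth, estimation is intractable even when all condition numbers are constants.

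The first two results concern the worst case over a class of parameters. Some bow-free graphs have infinite depth, and on these the theorem of [12] still certifies a region of stable parameters. Thus that theorem is not a special case of ours. By Theorem 3, no extension of it can supply an efficient algorithm for all stable parameters, unless $\mathsf{NP}=\mathsf{RP}$.

**Related work.** Drton, Foygel and Sullivant [6] characterized the graphs on which $\Sigma$ always determines the parameters. These are the graphs of finite depth. Theorems 1 and 2 make their result quantitative and extend it to individual effects. Our lower bound starts from their idea of pairing a directed tree with a Laplacian-type covariance on a bidirected tree. The new step is to run this construction at $h$ different scales.

The peeling procedure is the recursion of the ID algorithm [15, 17]. Its validity for linear models is known [14, 16], and the nesting of its formulas is studied in [10]. For discrete models, Schulman and Srivastava [13] constructed graphs on which errors compound exponentially along this recursion. Upper bounds for small confounded components appear in [1, 8]. We know of no earlier bounds for LSEMs that match on every graph. Work on sensitivity analysis [3] and on symbolic identification [9] assumes the exact covariance matrix.

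Dörfler, van der Zander, Bläser and Liśkiewicz [4] proved that it is $\forall\mathbb R$-hard to decide whether an exact covariance matrix has a unique explanation. We borrow their idea of encoding bilinear equations in missing bidirected edges. Their graphs contain bows and are not globally identifiable. On our graphs uniqueness always holds and the exact problem is easy, so the hardness comes entirely from the noise.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The matrix $|M|$ has entries $|M_{uv}|$. If $|M|\le M'$ entrywise, then $\|M\|\le\|M'\|$. Also, $\|M\|^2$ is at most the product of the largest row sum and the largest column sum of $|M|$. The parents of $v$ form the set $\operatorname{pa}(v)$, and paths may have length zero. The Kullback–Leibler divergence between centered Gaussians is

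$$\mathrm{KL}(\Gamma\,\|\,\Gamma')=\tfrac12\big(\operatorname{tr}(\Gamma'^{-1}\Gamma)-n+\log\det\Gamma'-\log\det\Gamma\big).$$

**Definition 1 (Causal effect).** Let $S\subseteq V$ be a set of treatments and let $y\notin S$. The effect of $S$ on $y$ is the vector $\tau\in\mathbb R^S$ with $\mathbb E[X_y\mid \mathrm{do}(X_S=s)]=\langle\tau,s\rangle$. Explicitly, $\tau_x$ is the total weight of the directed paths from $x$ to $y$ that meet $S$ only in $x$. The weight of a path is the product of its entries of $\Lambda$.

Taking $S=\{x\}$ gives the total effect of $x$. Taking $S=\operatorname{pa}(y)$ gives the weights of all edges into $y$, so recovery of $\Lambda$ is a special case.

**Definition 2 (Depth).** For $v\in V$, put $D_0(v)=V$. For $i\ge1$, let

- $A_i(v)$ be the set of vertices with a directed path to $v$ inside $D_{i-1}(v)$;
- $D_i(v)$ be the set of vertices with a bidirected path to $v$ inside $A_i(v)$.

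For $v\notin S$, let $h_S(v)\in\{0,1,\dots,\infty\}$ be the number of indices $i\ge1$ with $A_i(v)\cap S\ne\emptyset$. Let $Y$ be the set of vertices with a directed path to $y$ that avoids $S$. The depths of the effect and of the graph are

$$h(S,y)=\max_{v\in Y}h_S(v),\qquad h(G)=\max_{y\in V}h(\operatorname{pa}(y),y).$$

The sets are nested, $D_0\supseteq A_1\supseteq D_1\supseteq A_2\supseteq\cdots$, so depth is computable in polynomial time. An effect of depth $0$ is identically zero. Here are three examples, all bow-free.

| Directed edges | Bidirected edges | $h(\{x\},y)$ |
|---|---|---|
| $x\to z\to y$ | $x\leftrightarrow y$ | $1$ |
| $w\to z\to x\to y$ | $w\leftrightarrow x,\ w\leftrightarrow y$ | $2$ |
| $w\to z\to x\to y$ | $w\leftrightarrow x,\ w\leftrightarrow y,\ z\leftrightarrow y$ | $\infty$ |

**Definition 3 (Condition number).** The condition number of an effect over a class of models is the least $\kappa\in[0,\infty]$ such that any two models in the class satisfy

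$$\|\tau-\tau'\|\le\kappa\sqrt{\mathrm{KL}(\Sigma\,\|\,\Sigma')}.$$

This definition does not refer to an algorithm. For small perturbations, $\sqrt{\mathrm{KL}}$ is within a factor $4$ of the relative error $\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F$ (Lemma 5). The perturbations of [12] change each entry by at most a fraction $\gamma$. Their relative error in our sense is at most $\gamma\sqrt n\,\|\Sigma\|\|\Sigma^{-1}\|$, so our upper bounds apply to them as well.

### 2.1. Results Used from Earlier Work

The following two results are needed only for Section 5.

**Global identifiability [6].** The map $(\Lambda,\Omega)\mapsto\Sigma$ fails to be injective exactly when there are a set $A$ with $|A|\ge2$ and a vertex $v\in A$ such that every vertex of $A$ has both a directed and a bidirected path to $v$ inside $A$.

Such a set survives every round of peeling at $v$. Conversely, if the peeling stabilizes at a set other than $\{v\}$, that set has this property. Hence $G$ is globally identifiable exactly when $h(G)<\infty$.

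**Unique satisfiability [18].** Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.

## 3. Recovery under Adversarial Perturbations

This section bounds the error of a recovery algorithm under arbitrary perturbations of $\Sigma$. We work with the following class.

**Model 1.** For $0<\alpha\le1$ and $R>1$, let $\mathcal M(G,\alpha,R)$ be the set of models on $G$ that satisfy two assumptions.

- **(A.1) Nondegenerate noise.** $\alpha I\preceq\Omega\preceq I$.
- **(A.2) Bounded path weights.** $\|(I-|\Lambda|)^{-1}\|\le R$.

The algorithm receives an arbitrary positive definite matrix $\tilde\Sigma$, which need not come from a model on $G$.

**Meaning of the assumptions.** The upper bound in (A.1) fixes the unit of measurement. The lower bound says that each variable has its own independent noise of variance $\alpha$. Assumption (A.2) bounds the total absolute weight of directed paths. For instance, it holds with $R=2$ if all in-degrees and out-degrees are at most $k$ and $\|\Lambda\|_{\max}\le1/(2k)$. After scaling, every model belongs to such a class.

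**Theorem 1.** *Let $h=h(S,y)$ be finite. There is an algorithm that takes $G,S,y,R$ and $\tilde\Sigma$, uses $O(n^4(h+1))$ arithmetic operations, and returns $\tilde\tau$ such that, for every model in $\mathcal M(G,\alpha,R)$,*

$$\|\tilde\tau-\tau\|\le16\sqrt n\,R^3\Big(\frac{R^4}{\alpha}\Big)^{h/2}\sqrt{\mathrm{KL}(\Sigma\,\|\,\tilde\Sigma)}.$$

**The algorithm.** For each $v\in Y$, put $r=h_S(v)$ and $\tilde\Gamma_0=\tilde\Sigma$. For $i=1,\dots,r$, perform the following round.

1. Order $V$ by listing first $V\setminus D_{i-1}(v)$, then $A_i(v)$ in topological order, and then the remaining vertices.
2. Factor $\mathcal N(0,\tilde\Gamma_{i-1})$ into the conditional laws of the variables given their predecessors.
3. Keep the factors of the vertices in $D_i(v)$ and replace every other factor by $\mathcal N(0,1)$. Let $\tilde\Gamma_i$ be the covariance matrix of the resulting law.

Write $A(v)=A_{r+1}(v)$, which is disjoint from $S$. Let $P(v)$ be the set of vertices outside $A(v)$ that have a child in $A(v)$. Set $\tilde B_{pv}=(\tilde\Gamma_r)_{pv}$ for $v\in Y$ and $p\in P(v)$, and set all other entries of $\tilde B$ to zero. Every vertex of $P(v)$ is a proper ancestor of $v$, so $I-\tilde B$ is invertible. Return the projection of the vector $[(I-\tilde B)^{-1}]_{S,y}$ onto the ball of radius $R$.

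For the analysis, let $\Gamma_i$ and $B$ be the matrices computed from the exact input $\Sigma$, and put $K=R^4/\alpha$. For $D\subseteq V$, let $\Lambda^D$ retain only the edges that point into vertices of $D$, and let $\Omega^D=\Omega_{DD}\oplus I_{V\setminus D}$. The model $(\Lambda^D,\Omega^D)$ describes the experiment that sets the variables outside $D$ to independent standard normals.

**Lemma 1.** *For $D=D_i(v)$, the matrix $\Gamma_i$ is the covariance matrix of $(\Lambda^D,\Omega^D)$. Moreover, for $i\ge1$,*

$$\mathrm{KL}(\Gamma_i\,\|\,\tilde\Gamma_i)\le K\cdot\mathrm{KL}(\Gamma_{i-1}\,\|\,\tilde\Gamma_{i-1}).$$

**Lemma 2.** *We have $\tau=[(I-B)^{-1}]_{S,y}$ and $\|(I-B)^{-1}\|\le R$.*

**Proof outline.** Each round simulates an experiment on many variables at once. We follow the divergence between the true and the simulated experiment. It grows by at most $K$ in a round, however many variables the round randomizes. The loss therefore depends on the number of rounds, whereas the analysis of [12] follows the error through every layer of the graph.

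**Proof of Theorem 1.** Put $\Delta=(K^h\,\mathrm{KL}(\Sigma\,\|\,\tilde\Sigma))^{1/2}$. By Lemma 2, $\|\tau\|\le R$. Thus the final projection does not increase the error, and the error is at most $2R$. This proves the theorem when $8\sqrt nR^2\Delta\ge1$. Assume from now on that $8\sqrt nR^2\Delta<1$.

Fix $v\in Y$ and put $r=h_S(v)$. Lemma 1 gives $\mathrm{KL}(\Gamma_r\,\|\,\tilde\Gamma_r)\le\Delta^2<1/16$. By Lemma 5,

$$\tilde\Gamma_r-\Gamma_r=\Gamma_r^{1/2}Z\,\Gamma_r^{1/2}\quad\text{with}\quad\|Z\|_F\le4\Delta.$$

The set $P(v)$ is disjoint from $D_r(v)$, because a vertex of $D_r(v)$ with a child in $A(v)$ belongs to $A(v)$. Hence the principal submatrix of $\Gamma_r$ on $P(v)$ is the identity. Also $(\Gamma_r)_{vv}\le R^2$, by (3.1) below. It follows that column $v$ of $\tilde B-B$ has norm at most $4R\Delta$. Therefore

$$\|\tilde B-B\|\le4\sqrt nR\Delta\le\frac1{2R}.$$

Lemma 2 now gives $\|(I-\tilde B)^{-1}\|\le2R$, and so

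$$\|\tilde\tau-\tau\|\le\|(I-\tilde B)^{-1}(\tilde B-B)(I-B)^{-1}\|\le8\sqrt nR^3\Delta.\qquad\square$$

### 3.1. Proof of Lemma 1

The first assertion is the Gaussian form of Tian's decomposition [14, 16]. We include its proof, by induction on $i$. The case $i=0$ is immediate.

Write $D'=D_{i-1}(v)$, $A=A_i(v)$ and $D=D_i(v)$, and consider the model $(\Lambda^{D'},\Omega^{D'})$. In this model the set $(V\setminus D')\cup A$ contains all parents of its members, and the algorithm lists it first, in topological order. So for $u\in D$, conditioning on the predecessors of $u$ is the same as conditioning on their noise terms.

The vector $\eta_D$ is independent of the noise terms on $(V\setminus D')\cup(A\setminus D)$, since no bidirected edge joins $D$ to $A\setminus D$. The conditional law of $\eta_u$ therefore involves only the earlier noise terms in $D$. Consequently, the product of the retained factors is the density of $\mathcal N(0,\Omega_{DD})$ evaluated at

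$$\Big(x_u-\sum_p\Lambda_{pu}x_p\Big)_{u\in D}.$$

Multiplying by standard normal densities for the other variables gives the density of the model $(\Lambda^D,\Omega^D)$, as claimed.

Both $|I-\Lambda^D|$ and $|(I-\Lambda^D)^{-1}|$ are bounded entrywise by $(I-|\Lambda|)^{-1}$. Also $\alpha I\preceq\Omega^D\preceq I$. Thus, for every $i$,

$$\frac{\alpha}{R^2}I\preceq\Gamma_i\preceq R^2I.\tag{3.1}$$

In particular, $\Gamma_i\preceq K\Gamma_{i-1}$.

In round $i$, let the factor of $u$ be $\mathcal N(b_u^\top x,\sigma_u^2)$ under $\Gamma_{i-1}$ and $\mathcal N(\tilde b_u^\top x,\tilde\sigma_u^2)$ under $\tilde\Gamma_{i-1}$. The divergence between these two factors is $a_u+(g_u^\top x)^2$, where $a_u\ge0$ does not depend on $x$ and $g_u=(b_u-\tilde b_u)/(\sqrt2\,\tilde\sigma_u)$. After the round, the factors outside $D$ agree and those in $D$ are unchanged. Two applications of the chain rule for divergence give

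$$\mathrm{KL}(\Gamma_i\,\|\,\tilde\Gamma_i)=\sum_{u\in D}\big(a_u+g_u^\top\Gamma_ig_u\big)\le K\sum_{u\in V}\big(a_u+g_u^\top\Gamma_{i-1}g_u\big)=K\cdot\mathrm{KL}(\Gamma_{i-1}\,\|\,\tilde\Gamma_{i-1}).\qquad\square$$

### 3.2. Proof of Lemma 2

For $v\in Y$, call a directed path to $v$ a *segment* if it starts in $P(v)$ and all its other vertices lie in $A(v)$. Consider the last experiment simulated for $v$. Solving the equations of $A(v)$ writes $X_v$ as a linear combination of $X_{P(v)}$ and $\eta_{A(v)}$. The variables $X_{P(v)}$ are independent standard normals, and they are independent of $\eta_{A(v)}$. Hence $B_{pv}$ is the coefficient of $X_p$, which is the total weight of the segments from $p$ to $v$.

The entries of $(I-B)^{-1}=\sum_jB^j$ are therefore sums over concatenations of segments. A directed path has at most one such decomposition. Indeed, if it ends at $v$, its last segment must start at its last vertex outside $A(v)$, and the argument repeats from there. This proves $|(I-B)^{-1}|\le(I-|\Lambda|)^{-1}$ entrywise, and with it the norm bound.

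Now let $x\in S$. Every set $A(v)$ avoids $S$, so a concatenation of segments from $x$ to $y$ meets $S$ only in $x$. Conversely, take a path from $x$ to $y$ that meets $S$ only in $x$. All its other vertices lie in $Y$, and $x$ lies in no set $A(v)$. The backward decomposition is therefore defined at each step and ends exactly at $x$. Hence $[(I-B)^{-1}]_{xy}=\tau_x$. $\square$

## 4. Worst-Case Model Parameters

The algorithm of Section 3 ignores many of the constraints that $G$ imposes on $\Sigma$. One might hope that using them would improve the exponent on some graphs. We show that this never happens.

**Theorem 2.** *Let $G$ be any acyclic mixed graph and let $r$ be an integer with $1\le r\le h(S,y)$. Let $\alpha\le1/(2n^3)$ and $R\ge n$. Then $\mathcal M(G,\alpha,R)$ contains models, indexed by $\theta\in[0,1]$, whose effects and covariance matrices satisfy*

$$\|\tau_\theta-\tau_0\|\ge\theta,\qquad\mathrm{KL}(\Sigma_0\,\|\,\Sigma_\theta)\le\frac n2\,\theta^2(2n^3\alpha)^r.$$

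To state the statistical consequence, fix $\delta\in[0,1]$. Suppose that we observe $N$ independent samples from $\mathcal N(0,\Sigma^*)$, where $\mathrm{KL}(\Sigma\,\|\,\Sigma^*)\le\delta^2$. Equivalently, the data have weights $\Lambda$ and a noise covariance $\Omega^*$ that may violate the zero pattern of $F$, subject to $\mathrm{KL}(\Omega\,\|\,\Omega^*)\le\delta^2$. Thus $\delta$ measures unmodelled confounding. Define

$$\mathrm{Risk}=\inf_{\hat\tau}\ \sup\ \mathbb E\|\hat\tau-\tau\|^2,$$

where the supremum is over $\mathcal M(G,\alpha,R)$ and all such $\Sigma^*$. Let $\kappa$ be the condition number over the same class.

**Corollary 1.** *Let $\alpha<1/(2n^3)$, $R\ge n$ and $h=h(S,y)\ge1$. If $h$ is finite, then*

$$n^{-1/2}(2n^3\alpha)^{-h/2}\le\kappa\le16\sqrt n\,R^3(R^4/\alpha)^{h/2}$$

*and*

$$\frac1{32}\min\Big\{1,\frac{1/N+\delta^2}{n(2n^3\alpha)^h}\Big\}\le\mathrm{Risk}\le O(n^3R^6)\min\Big\{1,\Big(\frac{R^4}\alpha\Big)^h\Big(\frac1N+\delta^2\Big)\Big\}.$$

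*If $h=\infty$, then $\kappa=\infty$ and $\mathrm{Risk}\ge1/32$ for every $N$.*

**Corollary 2.** *On a family of acyclic mixed graphs, the condition number of recovering $\Lambda$ is bounded by a polynomial in $n$, $R$ and $1/\alpha$ if and only if $h(G)$ is bounded on the family.*

**Proof outline.** We scale all edges into one vertex $v$ by $\theta$. This adds to $X_v$ a weighted sum of the noise terms of its ancestors. We choose the noise so that this sum telescopes along a bidirected tree, and we absorb almost all of what remains into $\eta_v$. Only the vertices of $A_1\setminus D_1$ leave a trace. Assumption (A.1) lets us shrink this trace by about $\sqrt\alpha$ for each round of peeling.

### 4.1. Proof of Theorem 2

Choose $v\in Y$ with $A_r(v)\cap S\ne\emptyset$, and omit $v$ from the notation. Put $t=\sqrt{2n^3\alpha}\le1$ and $U=A_1\setminus\{v\}$. For $u\in A_1$, define

$$a(u)=\max\{i\le r:u\in A_i\},\qquad d(u)=\max\{i\le r:u\in D_i\},\qquad c_u=t^{\,r-a(u)}.$$

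Since the sets are nested,

$$d(u)\le a(u)\le d(u)+1.\tag{4.1}$$

**The weights.** Each $u\in U$ has a child $f(u)\in A_{a(u)}$, because every vertex on a path witnessing $u\in A_{a(u)}$ also belongs to that set. Note that $c_{f(u)}\ge c_u$. Give the edge $u\to f(u)$ the weight $c_u/c_{f(u)}$, multiplied by $\theta$ if $f(u)=v$. Give weight $1$ to the edges of one path from $v$ to $y$ that avoids $S$. This path meets $A_1$ only in $v$. All other edges get weight $0$.

The chosen edges form a tree directed toward $y$, with weights in $[0,1]$. The entries of $(I-|\Lambda|)^{-1}$ are thus at most $1$, and (A.2) holds because $R\ge n$. Products of weights telescope, so

$$X_v=\eta_v+\theta\sum_{u\in U}c_u\eta_u.\tag{4.2}$$

Start at a vertex of $A_r\cap S$ and follow $f$ to $v$. This path stays in $A_r$. Its last vertex $x$ in $S$ has $c_x=1$, so coordinate $x$ of $\tau_\theta$ equals $\theta$. Hence $\|\tau_\theta-\tau_0\|\ge\theta$.

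**The noise.** Choose a bidirected spanning tree of $D_r$, and extend it successively to spanning trees of $D_{r-1},\dots,D_1$. Root the final tree at $v$. For $w\in D_1\setminus\{v\}$, let $\pi(w)$ be the neighbor of $w$ on the way to the root. By construction,

$$d(\pi(w))\ge d(w).\tag{4.3}$$

For $u\in A_1$, let $\xi_u=t^{\,r-d(u)}g_u/\sqrt{2n}$, where the $g_u$ are independent standard normals. Set

$$\eta_u=\frac1{c_u}\Big(\xi_u-\sum_{w:\pi(w)=u}\xi_w\Big)\quad(u\in U),\qquad\eta_v=\xi_v-\theta\sum_{w:\pi(w)=v}\xi_w.$$

Outside $A_1$, use independent standard normal noise. The variable $\xi_w$ occurs only in $\eta_w$ and $\eta_{\pi(w)}$, so $\Omega$ has the required zero pattern.

**Assumption (A.1).** Write $\eta_{A_1}=Mg$. Column $w$ of $M$ has at most two nonzero entries. Their absolute values are at most $t^{a(w)-d(w)}/\sqrt{2n}$ and $t^{a(\pi(w))-d(w)}/\sqrt{2n}$. Both exponents are nonnegative by (4.1) and (4.3). Hence $\|M\|_F\le1$ and $\Omega\preceq I$.

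To invert $M$, observe that for $u\in U$ we have $\xi_u=\sum_wc_w\eta_w$, where $w$ ranges over the subtree rooted at $u$. For $u\notin D_1$, this subtree is understood to be $\{u\}$. The same formula holds for $u=v$ after the terms with $w\ne v$ are multiplied by $\theta$. For $w$ in the subtree of $u$, we have $a(w)\le d(w)+1\le d(u)+1$. Therefore

$$|(M^{-1})_{uw}|\le\sqrt{2n}\;t^{\,d(u)-a(w)}\le\frac{\sqrt{2n}}t.$$

This gives $\|M^{-1}\|^2\le2n^3/t^2=1/\alpha$, and hence $\Omega\succeq\alpha I$.

**The divergence.** Substitute the noise terms into (4.2). Every $\xi_w$ with $w\in D_1\setminus\{v\}$ cancels, which leaves

$$X_v=\xi_v+\theta\sum_{u\in A_1\setminus D_1}\xi_u.$$

The vector $X_U$ is an invertible linear function of $\xi_U$, and this function does not depend on $\theta$. The conditional law of the variables outside $A_1$ given $X_{A_1}$ does not depend on $\theta$ either. So only the conditional mean of $X_v$ given $X_U$ changes. Since $d(v)=r$ and $d(u)=0$ on $A_1\setminus D_1$,

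$$\mathrm{KL}(\Sigma_0\,\|\,\Sigma_\theta)=\frac{\theta^2\sum_{u\in A_1\setminus D_1}\operatorname{Var}\xi_u}{2\operatorname{Var}\xi_v}\le\frac n2\,\theta^2t^{2r}.\qquad\square$$

### 4.2. Proofs of Corollaries 1 and 2

If the input of the algorithm is the covariance matrix of a second model in the class, Theorem 1 shows that the output is the effect in that model. This gives the upper bound on $\kappa$. Theorem 2 with $r=h$ gives the lower bound.

For the upper bound on the risk, the estimator $0$ has risk at most $R^2$, which suffices when $N<2n+2$ or when the minimum equals $1$. Otherwise apply Theorem 1 to the sample covariance matrix and use Lemma 6.

For the lower bound, take

$$\theta^2=\min\Big\{1,\frac{\max\{1/N,\delta^2\}}{n(2n^3\alpha)^h}\Big\}.$$

If $\delta^2\ge1/N$, then $\Sigma^*=\Sigma_\theta$ is admissible for both of the models indexed by $0$ and $\theta$. If $\delta^2<1/N$, then $N\cdot\mathrm{KL}(\Sigma_0\,\|\,\Sigma_\theta)\le1/2$. In both cases, using Pinsker's inequality in the second, the two models admit laws of the data at total variation distance at most $1/2$. Any estimator then errs by at least $\theta/2$, with probability at least $1/4$, under one of them. Hence $\mathrm{Risk}\ge\theta^2/16$, which implies the stated bound. When $h=\infty$, use a finite $r$ in place of $h$ and let $r\to\infty$.

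For Corollary 2, apply these bounds with $S=\operatorname{pa}(y)$ for each $y$. Bounded depth gives a polynomial bound by Theorem 1. Conversely, a bound of degree $b$ in $1/\alpha$ forces $h(G)\le2b$, as we see by fixing $G$ and $R=n$ and letting $\alpha\to0$. $\square$

**Remark.** The restriction $R\ge n$ affects only constants. Given $R>1$, put $\rho=\min\{1,(R-1)/n\}$ and apply Theorem 2 with $\alpha\rho^{-2n}$ in place of $\alpha$. Then multiply the $j$th variable in a topological order by $\rho^j$. Every path of positive length now has weight at most $\rho$, so the rescaled models lie in $\mathcal M(G,\alpha,R)$. The divergence is unchanged, and the effects differ by at least $\rho^n\theta$. Consequently, for every fixed $G$ and $R>1$, every effect with $1\le h<\infty$, and all sufficiently small $\alpha$,

$$\kappa=\Theta(\alpha^{-h/2}),\qquad\mathrm{Risk}=\Theta\big(\min\{1,\alpha^{-h}(1/N+\delta^2)\}\big).$$

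## 5. Well-Conditioned Model Parameters

Theorem 2 leaves room for an efficient algorithm that succeeds whenever the particular model is well-conditioned. We now rule this out, even under a strong notion of good conditioning.

**Definition 4 (Stable model).** A model on $G$ is *$L$-stable* if every model $(\Lambda',\Omega')$ on $G$ with $\|\Sigma'-\Sigma\|_{\max}\le1/L$ satisfies

$$\|\Lambda'-\Lambda\|_{\max}\le L\,\|\Sigma'-\Sigma\|_{\max}.$$

No bound is imposed on the competing model.

For an $L$-stable model in $\mathcal M(G,\alpha,R)$ and $\varepsilon\le1$, all weights can be estimated to within $\varepsilon$ from $O(L^2R^4\varepsilon^{-2}\log n)$ samples. Indeed, with high probability the sample covariance matrix is then entrywise within $\varepsilon/(2L)$ of $\Sigma$. It suffices to return any model whose covariance matrix is this close to the sample covariance matrix.

**Model 2.** Let $k$ and $C$ be sufficiently large absolute constants. The class $\mathcal C(\alpha)$ consists of the instances $(G,\Lambda,\Omega)$ with the following properties.

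- The graph $G$ is bow-free and globally identifiable, and every vertex meets at most $k$ edges, counting both kinds.
- The model belongs to $\mathcal M(G,\alpha,12)$ and is $(C/\alpha)$-stable.

A randomized algorithm, which is given $G$ and $\alpha$, *estimates* $\Lambda$ if its output has entrywise error at most $1/3$ with probability at least $2/3$. Samples are presented with polynomially many bits.

**Theorem 3.** *There are absolute constants $\alpha_0,c>0$ such that the following hold for every fixed $\rho\in(0,1)$.*

1. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm estimates $\Lambda$ on $\mathcal C(\alpha_0)$ from samples. The same is true if the input is a positive definite matrix within $2^{-n^{1-\rho}}$ of $\Sigma$ in every entry.*
2. *Fix $h\ge1$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm with running time $\operatorname{poly}(n,1/\alpha)$ estimates $\Lambda$ from $\operatorname{poly}(n)\,\alpha^{-(h-\rho)}$ samples on the depth-$h$ instances of $\mathcal C(\alpha)$ for all $\alpha\le\alpha_0$.*
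3. *Given a graph as in Model 2 and a positive definite sample covariance matrix, it is NP-hard to approximate the supremum of the Gaussian log-likelihood per sample to within $c$.*

In part 1, $O(\log n)$ samples suffice statistically. Since a finite depth is at most $n$, Theorem 1 succeeds at accuracy $2^{-O(n)}$, so the number of bits is nearly optimal. In part 2, $O(\alpha^{-2}\log n)$ samples suffice statistically, and Theorem 1 succeeds with $O(n^3\alpha^{-h})$ samples.

The proof uses two lemmas. In this section, constants hidden by $O(\cdot)$ are absolute.

A *block system* has unknowns $\lambda_j$ partitioned into blocks of size at most $3$, where empty blocks are allowed. For a block $b$, put $u_b(\lambda)=(1,(-\lambda_j)_{j\in b})$. Each block is linked to at most $5$ other blocks. Each linked pair carries exactly one equation

$$u_b(\lambda)^\top Q_{bb'}\,u_{b'}(\lambda)=0,\tag{5.1}$$

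where $Q_{bb'}=Q_{b'b}^\top$ has integer entries of size $O(1)$.

**Lemma 3.** *A Boolean formula of size $m$ can be converted in polynomial time into a block system with $O(m)$ blocks and the following properties.*

- *(a) Its real solutions have all coordinates in $\{1,2\}$, and they are in efficiently computable bijection with the satisfying assignments.*
- *(b) Suppose that the entries of the matrices $Q_{bb'}$ are perturbed by at most $\varepsilon$, where $\varepsilon$ is below an absolute constant. Then every real solution of the perturbed system is coordinatewise within $O(\varepsilon)$ of a solution of the original system.*

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Given a system from Lemma 3, an integer $h\ge1$ and a rational $t\in(0,1/2]$, one can construct a graph $G$ and a rational positive definite matrix $\Sigma^\circ$ in time polynomial in $m$, $h$ and the length of $t$. The graph is bow-free and has bounded degree, depth $h$ and $n=O(mh)$ vertices. It has one distinguished directed edge for each unknown. Moreover, $\|\Sigma^\circ\|=O(1)$ and the following hold.*

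- *(a) Each solution $\lambda$ is the vector of distinguished weights of a model in $\mathcal M(G,c_0t^2,12)$. This model satisfies $\|\Sigma-\Sigma^\circ\|_{\max}=O(t^h)$, and both $\mathrm{KL}(\Sigma\,\|\,\Sigma^\circ)$ and $\mathrm{KL}(\Sigma^\circ\,\|\,\Sigma)$ are $O(mt^{2h})$.*
- *(b) If the solution is unique, this model is $O(t^{-2})$-stable.*
- *(c) If there is no solution, every model on $G$ satisfies $\|\Sigma'-\Sigma^\circ\|_{\max}\ge c_0$.*

**Proof outline.** Each unknown becomes an edge weight, placed at the end of a chain of depth $h$ built as in Section 4. The chain identifies the weight, but only through a signal of size $t^h$. Missing bidirected edges impose the equations (5.1), and these determine the weights stably. The matrix $\Sigma^\circ$ is obtained by erasing the small signals, so it can be written down without knowing a solution.

**Proof of Theorem 3.** Put $\alpha_0=c_0/4$. For parts 1 and 2, take a formula of size $m$ with exactly one satisfying assignment. Lemma 4 gives a model in $\mathcal C(c_0t^2)$. Rounding an estimate of its weights reveals the assignment. By [18], it suffices to simulate the input of the estimator in polynomial time.

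For part 1, take $t=1/2$ and $h=m^a$, where the integer $a$ satisfies $(a+1)(1-\rho)<a$. For large $m$, we have $\|\Sigma-\Sigma^\circ\|_{\max}\le2^{-n^{1-\rho}}$, so $\Sigma^\circ$ is a legal input matrix. If the estimator uses $N=\operatorname{poly}(n)$ samples, draw them from $\mathcal N(0,\Sigma^\circ)$. By Pinsker's inequality, this changes its success probability by $O(\sqrt{Nm}\,t^h)=o(1)$.

For part 2, take $t=m^{-a}$ and $\alpha=c_0t^2$. Then $Nmt^{2h}\le\operatorname{poly}(m)\,t^{2\rho}$, where the polynomial does not depend on $a$. This tends to zero for a large constant $a$, and the same simulation applies.

For part 3, take an arbitrary formula, $t=1/2$ and $h=m$. With sample covariance matrix $\Sigma^\circ$, the log-likelihood per sample of $\Sigma'$ equals

$$-\tfrac12\big(n\log(2\pi)+n+\log\det\Sigma^\circ\big)-\mathrm{KL}(\Sigma^\circ\,\|\,\Sigma').$$

The first term can be approximated efficiently. If the formula is satisfiable, the infimum of the divergence over models on $G$ is $O(m4^{-m})$. Otherwise it is at least an absolute constant, by Lemma 4(c), the bound $\|\Sigma^\circ\|=O(1)$ and Lemma 5. $\square$

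### 5.1. Proof of Lemma 3

We first express the formula by linear constraints on bits. A gate $s=p\wedge q$ is encoded with three new bits by

$$p=s+e_1,\qquad q=s+e_2,\qquad p+e_2+e_3=1.$$

For each value of $(p,q)$, these have exactly one solution in bits, and it has $s=p\wedge q$. Negation is encoded by $p+s=1$, and the output bit is set to $1$. Give each occurrence of a bit its own copy, and connect the copies by a chain of equalities. We obtain $O(m)$ constraints, each on at most three distinct bits, with every bit in at most three constraints. Their solutions correspond bijectively to the satisfying assignments.

For each bit $p$, create three singleton blocks with unknowns $x_p,x_p',x_p''$, linked by

$$x_p-x_p'=0,\qquad x_p-x_p''=0,\qquad(x_p'-1)(x_p''-2)=0.\tag{5.2}$$

For each constraint $T$, create a block with one unknown $x_{T,p}$ for every bit $p$ in $T$. Link it to the block of $x_p$ by $x_{T,p}-x_p=0$. Link it also to a new empty block by the constraint $T$ itself, with $x_{T,p}-1$ substituted for $p$. This is a block system, and (a) is immediate.

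For (b), consider a solution of a perturbed system. Its coordinates are not known to be bounded, so write $(x_p,x_p',x_p'')=(\tan\phi,\tan\phi',\tan\phi'')$. Divide each perturbed equation from (5.2) by $\|u_b\|\|u_{b'}\|$. This shows that each of

$$\sin(\phi-\phi'),\qquad\sin(\phi-\phi''),\qquad\sin(\phi'-\arctan1)\,\sin(\phi''-\arctan2)$$

is $O(\varepsilon)$. Modulo $\pi$, the three angles are therefore within $O(\varepsilon)$ of each other, and of either $\arctan1$ or $\arctan2$. Hence all three unknowns are within $O(\varepsilon)$ of a common value $\bar x_p\in\{1,2\}$.

For a constraint $T$, put $\mu=\max_p|x_{T,p}|$. The perturbed links give $|x_{T,p}-x_p|=O(\varepsilon)(1+\mu)$. For small $\varepsilon$ this forces $\mu=O(1)$, and then $x_{T,p}=\bar x_p+O(\varepsilon)$. The last link shows that the bits $\bar x_p-1$ violate $T$ by $O(\varepsilon)$. The violation is an integer, so it is zero. $\square$

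### 5.2. Proof of Lemma 4

**The graph.** Create a *sink* $v_b$ for each block $b$. For each unknown $j\in b$, create a *chain* with vertices $w_0,\dots,w_h,z_1,\dots,z_h$. We add the superscript $j$ when necessary. The edges of the chain are

$$w_i\to z_i\ \ (1\le i\le h),\qquad z_{i+1}\to z_i\ \ (1\le i<h),\qquad z_1\to v_b,$$

$$w_i\leftrightarrow w_{i+1}\ \ (0\le i<h),\qquad z_i\leftrightarrow w_{i+1}\ \ (1\le i<h).$$

The edge $z_1\to v_b$ is the distinguished edge of $j$. The *terminals* of a block are its sink and the vertices $w_0,w_1$ of its chains. Join two terminals by a bidirected edge whenever their blocks are equal or linked, unless both are sinks.

The degree is bounded. Every directed edge has an endpoint $z_i$, whose only possible bidirected neighbor is $w_{i+1}$. So the graph is bow-free.

Consider the peeling at a sink. Initially each chain of its block contributes the pairs $(w_l,z_l)$ with $1\le l\le h$. In each round, the remaining vertex $z_l$ of largest index has no bidirected neighbor left and is deleted. All other remaining vertices have a bidirected path to the sink. Then $w_l$ loses its only child and is deleted too. The peeling thus takes exactly $h$ rounds for a nonempty block. In the same way it takes $h-i+1$ rounds at $z_i$. Hence $h(G)=h$.

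**The matrix $\Sigma^\circ$.** Take centered jointly Gaussian variables $\psi_b$ for each block, and $\zeta_0,\dots,\zeta_h,\xi_1,\dots,\xi_h$ for each chain. Call these the *sources*. The *shared sources* of $b$ are $(\psi_b,(\zeta_1^j)_{j\in b})$.

Let $Q$ be the symmetric matrix with blocks $Q_{bb'}$ on linked pairs and zeros elsewhere. The row sums of $|Q|$ are bounded, so $\|\gamma Q\|\le1/2$ for an absolute rational constant $\gamma>0$. Give the shared sources the joint covariance matrix $I+\gamma Q$. Let all other sources be standard normals, independent of everything else.

With the conventions $\zeta_{h+1}=\xi_0=\xi_{-1}=X_{z_{h+1}}=0$, define

$$X_{w_i}=\zeta_i-t\zeta_{i+1}-\xi_{i-1},\qquad X_{z_i}=tX_{z_{i+1}}+X_{w_i}+t\xi_i.\tag{5.3}$$

Downward induction on $i$ gives

$$X_{z_i}=\zeta_i-\xi_{i-1}+t^{h-i+1}\xi_h.\tag{5.4}$$

In particular, $X_{z_1}=\zeta_1+t^h\xi_h$. Let $\Sigma^\circ$ be the covariance matrix of these variables together with $X_{v_b}=\psi_b$. The map from sources to variables is invertible. By (5.3) and (5.4), it has bounded absolute row and column sums. Thus $\Sigma^\circ$ is positive definite and $\|\Sigma^\circ\|=O(1)$.

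**Proof of (a).** Let $\lambda$ be a solution. Keep the equations (5.3), whose noise terms are $\eta_{w_i}=X_{w_i}$ and $\eta_{z_i}=t\xi_i$. At the sinks, set

$$\eta_{v_b}=\psi_b-\sum_{j\in b}\lambda_j\zeta_1^j,\qquad X_{v_b}=\sum_{j\in b}\lambda_jX_{z_1^j}+\eta_{v_b}=\psi_b+t^h\sum_{j\in b}\lambda_j\xi_h^j.\tag{5.5}$$

Shared sources occur only in the noise terms of terminals. Each other source occurs in one noise term, or in two that are joined by a bidirected edge of the chain. For linked blocks,

$$\operatorname{Cov}(\eta_{v_b},\eta_{v_{b'}})=\gamma\,u_b(\lambda)^\top Q_{bb'}u_{b'}(\lambda)=0.$$

So this is a model on $G$.

The map from sources to noise terms has norm $O(1)$. Its inverse is

$$\xi_i=\frac{\eta_{z_i}}t,\qquad\zeta_i=\sum_{l=i}^ht^{\,l-i}(\eta_{w_l}+\xi_{l-1}),\qquad\psi_b=\eta_{v_b}+\sum_{j\in b}\lambda_j\zeta_1^j,$$

which has norm $O(1/t)$. Thus $\|\Omega\|=O(1)$ and $\|\Omega^{-1}\|=O(t^{-2})$. Multiplying all variables, including those that define $\Sigma^\circ$, by one small absolute rational constant gives $c_0t^2I\preceq\Omega\preceq I$. This scaling affects only constants, and we omit it below. Since $t\le1/2$ and $\lambda_j\le2$, the row sums of $(I-|\Lambda|)^{-1}$ are at most $5$ and its column sums are at most $25$. Its norm is therefore less than $12$.

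By (5.5), passing from $\Sigma^\circ$ to $\Sigma$ amounts to shifting each $\psi_b$ by $t^h\sum_{j\in b}\lambda_j\xi_h^j$. This changes each covariance by $O(t^h)$. Conditionally on the variables $\xi_h^j$, it is a shift of the mean of the other sources, whose covariance matrix is at least $I/2$. Both divergences are therefore at most $t^{2h}\sum_j\lambda_j^2=O(mt^{2h})$.

**Proof of (b) and (c).** Let $(\Lambda',\Omega')$ be any model on $G$, with distinguished weights $\lambda'$. Put $I_b=(v_b,(z_1^j)_{j\in b})$. No two sinks are joined by a bidirected edge, so for linked blocks

$$u_b(\lambda')^\top\,\Sigma'_{I_b,I_{b'}}\,u_{b'}(\lambda')=\Omega'_{v_bv_{b'}}=0.\tag{5.6}$$

By (5.4) and (5.5), the submatrix indexed by $(I_b,I_{b'})$ equals $\gamma Q_{bb'}$ exactly, both in $\Sigma^\circ$ and in $\Sigma$. If $\Sigma'$ is entrywise within $\varepsilon$ of either matrix, then (5.6) is a perturbation of (5.1) of size $\varepsilon/\gamma$. Lemma 3(b) now proves (c), after decreasing $c_0$ if necessary. When the solution is unique, it also gives $\|\lambda'-\lambda\|_{\max}=O(\varepsilon)$.

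It remains to bound the error in the weights inside a chain. Let $\varepsilon=\|\Sigma'-\Sigma\|_{\max}$. For $1\le i<h$, the vertices $w_{i-1}$ and $w_i$ have no parents and no bidirected edge to $z_i$. Every model on $G$ therefore satisfies

$$\Sigma'_{wz_i}=\Lambda'_{z_{i+1}z_i}\Sigma'_{wz_{i+1}}+\Lambda'_{w_iz_i}\Sigma'_{ww_i}\qquad\text{for }w\in\{w_{i-1},w_i\}.$$

At $\Sigma$, this linear system for the two weights has the solution $(t,1)$ and the coefficient matrix

$$\begin{pmatrix}0&-t\\-t&\Sigma_{w_iw_i}\end{pmatrix}.$$

The inverse of this matrix has norm $O(t^{-2})$. If $\varepsilon$ is at most a small constant times $t^2$, the solution therefore moves by $O(\varepsilon/t^2)$. Finally, $\Lambda'_{w_hz_h}=\Sigma'_{w_hz_h}/\Sigma'_{w_hw_h}$ and $\Sigma_{w_hw_h}\ge1$, so this weight moves by $O(\varepsilon)$. The model is $O(t^{-2})$-stable. $\square$

## 6. Conclusion

The depth of a causal effect gives the exact exponent of its worst-case condition number, of its sample complexity, and of its sensitivity to unmodelled confounding. Unless $\mathsf{NP}=\mathsf{RP}$, efficient algorithms cannot improve on this exponent over all graphs of a given depth, even when the model is promised to be well-conditioned.

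Two questions remain. First, the bounds in Corollary 1 differ by a polynomial in $n$ and $R$ for each round. When $\alpha$ and $R$ are constants, logarithmic depth suffices for a polynomial condition number, but we have no matching criterion in that regime. Second, the instances of Theorem 3 are built from hard formulas. It would be useful to find natural classes of deep graphs on which every stable model can be estimated efficiently.

## Appendix. Technical Lemmas

**Lemma 5 (Divergence and relative error).** *Let $\Gamma$ and $\Gamma'$ be positive definite, and let $d=\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F$. Then $\mathrm{KL}(\Gamma\,\|\,\Gamma')\ge\min\{d^2,1\}/16$. If $d\le1/2$, then also $\mathrm{KL}(\Gamma\,\|\,\Gamma')\le d^2$.*

*Proof.* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$. Then $d^2=\sum_i(\nu_i-1)^2$, and the divergence is $\frac12\sum_if(\nu_i)$ with $f(\nu)=1/\nu-1+\log\nu$. We have $f(1)=0$ and $f'(\nu)=(\nu-1)/\nu^2$. Integration gives $f(\nu)\ge\min\{(\nu-1)^2,1\}/8$ for all $\nu>0$, and $f(\nu)\le2(\nu-1)^2$ for $\nu\ge1/2$. Sum over $i$. $\square$

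**Lemma 6 (Sampling error).** *Suppose that $\mathrm{KL}(\Sigma\,\|\,\Sigma^*)\le\delta^2\le1$ and $N\ge2n+2$. Let $\hat\Sigma$ be the average of $XX^\top$ over $N$ independent samples from $\mathcal N(0,\Sigma^*)$. Then*

$$\mathbb E\,\mathrm{KL}(\Sigma\,\|\,\hat\Sigma)\le\delta^2+\frac{4n(n+1)}N.$$

*Proof.* The mean of the inverse Wishart distribution gives $\mathbb E\hat\Sigma^{-1}=\frac N{N-n-1}(\Sigma^*)^{-1}$. By concavity, $\mathbb E\log\det\hat\Sigma\le\log\det\Sigma^*$. Hence

$$\mathbb E\,\mathrm{KL}(\Sigma\,\|\,\hat\Sigma)\le\mathrm{KL}(\Sigma\,\|\,\Sigma^*)+\frac{n+1}N\operatorname{tr}\big((\Sigma^*)^{-1}\Sigma\big).$$

The eigenvalues $\mu_i$ of $(\Sigma^*)^{-1}\Sigma$ satisfy $\sum_i(\mu_i-1-\log\mu_i)\le2$. Since $\mu-1-\log\mu\ge\mu/2-\log2$, the trace is at most $4+2n\log2\le4n$. $\square$
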